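# Exact learning rate of the regularized regression algorithm under logarithmic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns least-square regression with the penalty $\lambda\|f\|_K^q$ in a reproducing kernel Hilbert space of logarithmic complexity exponent $s$. For distributions with approximation exponent $\beta$, Zhang, Cao and Xu obtained the rate $m^{-\beta}+(\log m)^s/m$. Under the same hypotheses we prove the rate $(\log m)^{s-1}/m$ for all $q>0$ and $0<\beta\le1$, together with a confidence bound. When the metric entropy varies regularly with index $s>1$, we determine the minimax error with its exact asymptotic constant. For every $q$, a leverage correction of the algorithm attains this constant without knowledge of $\beta$ or of the marginal distribution. The uncorrected algorithm loses a factor of at most $1+4(1-\beta)^{s-1}$, and for some kernels it loses at least $1+\frac14(1-\beta)^{s-1}$.

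**Keywords:** learning theory; regularization; covering number; leverage; exact minimax constant

**AMS Subject Classifications:** 68T05; 62G08; 41A46

## 1. Introduction

This paper deals with the regularized regression algorithm

$$f_{\mathbf z,q}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\tag{1}$$

whose output is projected onto the range $[-M,M]$ of the responses. Our aim is to find the optimal learning rate, including its constant, for very smooth kernels and arbitrary marginal distributions.

In 2006, Wu *et al.* [23] analysed the case $q=2$ by covering numbers, and in 2007 Caponnetto and De Vito [6] obtained optimal rates from the effective dimension. Other penalties were treated by Mendelson and Neeman [15] and by Steinwart *et al.* [20]. The latter found rates independent of $q\ge1$ under eigenvalue and embedding conditions; see also [8] for $q=2$. In 2011, Zhang, Cao and Xu [24] assumed only that the covering numbers of the unit ball satisfy $\log\mathcal N(\varepsilon)=O(\log^s(1/\varepsilon))$ and that the regularization error is $O(\lambda^\beta)$. They proved the rate $m^{-\beta}+(\log m)^s/m$ for $q\ge1$.

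Sharper results are now known for $q=2$. Dicker *et al.* [7] and Scetbon and Harchaoui [19] obtained nearly parametric rates for rapidly decaying eigenvalues. Mourtada *et al.* [16,17] used leave-one-out arguments for truncated least squares and ridge regression. For every marginal, they bounded the expected error by the regularization error plus a multiple of the effective dimension divided by $m$. In 2026, Janz *et al.* [13] found the order of the largest effective dimension for Gaussian and related kernels. For those kernels, [13] and [17] together give the right order of the expected error when $q=2$, and we do not claim that case as new. Exact constants are classical in the Gaussian white noise model [11,18], where Allard [2] has related them to the Hilbert-space entropy of an ellipsoid. That model has no unknown design, which is the main difficulty here.

We first show that the hypotheses of [24] give the rate $(\log m)^{s-1}/m$ for every $q>0$ and every $\beta$. The accompanying confidence bound has no additional logarithmic factor (Corollary 1).

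Our main result concerns the constant. If $t\mapsto\log\mathcal N(e^{-t})$ varies regularly with index $s>1$, the minimax error is

$$(1+o(1))\,\frac{2\beta sM^2\,\log\mathcal N(m^{-1/(2\beta)})}{m\log m}.\tag{2}$$

For a Gaussian kernel on a compact subset of $\mathbb R^n$ with nonempty interior, this equals

$$(1+o(1))\,\frac{M^2}{n!\,m}\Big(\frac{\log m}{\beta\log\log m}\Big)^n .$$

For every $q$, algorithm (1) attains (2) when $\beta=1$, and a simple correction makes it attain (2) for all $\beta$ (Theorem 2 and Corollary 2). For $\beta<1$ the uncorrected algorithm can fail to attain (2) (Theorem 4). To our knowledge, these statements are new even for $q=2$.

Section 2 describes the problem and the correction. Section 3 treats the approximation error and converts covering numbers into a dimension. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains concluding remarks.

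## 2. The regularized learning problem

Let $X$ be a compact metric space and $K\not\equiv0$ a continuous positive semidefinite kernel on $X$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, and write $K_x=K(x,\cdot)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$.

For a function $f$, the bold letter $\mathbf f$ denotes the vector $(f(x_i))_{i\le m}$, and $|\cdot|$ is the Euclidean norm. The empirical error is $\mathcal E_{\mathbf z}(f)=|\mathbf f-\mathbf y|^2/m$. For $q,\lambda>0$, problem (1) reduces to a continuous coercive problem on the span of the $K_{x_i}$. We let $f_{\mathbf z,q}$ be any measurable choice of minimizer, and put $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

The next two definitions contain the hypotheses of [24].

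**Definition 1.** For $0<\beta\le1$ and $c_\beta>0$, let $\mathcal P_\beta$ be the class of all $\rho$ such that

$$\mathcal D_2(\tau):=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\tau\|f\|_K^2\}\le c_\beta\tau^\beta\qquad\text{for all }\tau>0.\tag{3}$$

**Definition 2.** Let $\mathcal N(\varepsilon)$ be the covering number of the unit ball $B_1$ of $\mathcal H_K$ in the uniform norm, and let $H(t)=\log\mathcal N(e^{-t})$. The space has logarithmic complexity exponent $s\ge1$ if

$$H(t)=O(t^s)\qquad(t\to\infty).\tag{4}$$

A nondecreasing, eventually positive function $\phi$ *varies regularly with index $p$* if $\phi(rt)/\phi(t)\to r^p$ for every $r>0$. In that case $\phi(t+o(t))\sim\phi(t)$ and $\phi(t)=t^{p+o(1)}$. Here $\sim$ means that the ratio tends to one.

For $a>0$ and $0\le j\le m$, set

$$A_j=aI+\sum_{i\le j}K_{x_i}\otimes K_{x_i},\qquad L_j(x)=\langle K_x,A_j^{-1}K_x\rangle_K .$$

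The function $L_j$ depends only on the inputs. It decreases as $j$ or $a$ increases.

**Definition 3.** Given $a>0$ and $0<\eta\le1/8$, let $k=\lceil\eta m\rceil$ and $L=L_{m-k}$. The *corrected projection* is

$$\pi_M^*(f)=\pi_M\Big(\frac f{1+L}\Big).\tag{5}$$

The factor $1/(1+L)$ comes from the forecaster of Vovk [22] and Azoury and Warmuth [3]. Related corrections appear in [9,17]. We leave the last $k$ inputs out of $L$ so that they are independent of it.

## 3. Regularization error and finite-dimensional approximation

Put

$$\mathcal A(R)=\min_{\|g\|_K\le R}\|g-f_\rho\|_\rho^2,\qquad \gamma_\beta=\frac{1-\beta}{2\beta}.$$

**Lemma 1.** *If $\rho\in\mathcal P_\beta$, $p\ge0$ and $\gamma\ge(1+p)\gamma_\beta$, then $\mathcal A(\sqrt{c_\beta}\,m^\gamma)\le c_\beta m^{-1-p}$.*

*Proof.* For $\tau=m^{-(1+p)/\beta}$, the minimizer $g$ in (3) satisfies $\|g\|_K^2\le c_\beta\tau^{\beta-1}\le c_\beta m^{2\gamma}$ and $\|g-f_\rho\|_\rho^2\le c_\beta\tau^\beta$. ∎

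We next attach a dimension to each scale, using Fekete's classical idea of maximizing a determinant. For finite $S\subset X$, let $\Delta(S)$ be the square root of the determinant of $(K(x,x'))_{x,x'\in S}$, with $\Delta(\emptyset)=1$. Define

$$F(t)=\max_S\{\log\Delta(S)+t|S|\}\ge0 .$$

To see that the maximum exists, cover the compact set $\{K_x:x\in X\}$ by finitely many sets of diameter at most $e^{-t-1}$. All but boundedly many Gram–Schmidt factors of $\Delta(S)$ are then at most $e^{-t-1}$. Hence only bounded cardinalities matter, and compactness applies.

Let $S_t$ be a maximizer of largest cardinality, and put

$$d(t)=|S_t|,\qquad V_t=\operatorname{span}\{K_\xi:\xi\in S_t\}.$$

The function $F$ is convex and $d(t)$ is a subgradient of $F$ at $t$. Thus $d$ is nondecreasing, and it is positive for large $t$.

**Lemma 2.** *For every $x\in X$ we have $\operatorname{dist}(K_x,V_t)\le e^{-t}$. Moreover, $V_t$ has a basis $\{\varphi_\xi\}_{\xi\in S_t}$ with*

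$$\varphi_\xi(\xi')=\delta_{\xi\xi'}\quad(\xi'\in S_t),\qquad\|\varphi_\xi\|_K\le e^t,\qquad\|\varphi_\xi\|_\infty\le1 .$$

*Proof.* Adding a point $x$ to $S_t$ multiplies $\Delta$ by $\operatorname{dist}(K_x,V_t)$. Maximality gives the first claim.

Let $V'$ be spanned by the $K_{\xi'}$ with $\xi'\in S_t\setminus\{\xi\}$, and let $r=\operatorname{dist}(K_\xi,V')$. Comparison with $S_t\setminus\{\xi\}$ gives $r\ge e^{-t}$. Exchanging $\xi$ for $x$ gives $\operatorname{dist}(K_x,V')\le r$. Let $v\in V_t$ be the unit vector orthogonal to $V'$ with $v(\xi)=r$. Then $|v(x)|\le\operatorname{dist}(K_x,V')\le r$, so $\varphi_\xi=v/r$ has the stated properties. ∎

**Lemma 3.** (a) *Condition (4) implies $d(t)=O(t^{s-1})$.*

(b) *Let $s>1$. Then $H$ varies regularly with index $s$ if and only if $d$ varies regularly with index $s-1$. In that case $d(t)\sim sH(t)/t$.*

*Proof.* Let $N=d(t)\ge1$. The restrictions to $S_t$ of the functions in $B_1$ form an ellipsoid $E\subset\mathbb R^N$. Its volume is $\Delta(S_t)$ times that of the Euclidean unit ball, hence at least $\Delta(S_t)(2/\sqrt N)^N$. A uniform ball of radius $\varepsilon$ restricts into a cube of volume $(2\varepsilon)^N$. Therefore

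$$F(t)+Nr\le H\big(t+r+\tfrac12\log N\big)\qquad(r\ge0).\tag{6}$$

By Lemma 2, $E$ contains the Euclidean ball of radius $r_0=e^{-t}/\sqrt N$. By comparison of volumes, a maximal $r_0$-separated subset of $E$ has at most $(3/r_0)^N\Delta(S_t)$ points. Lemma 2 also gives

$$\|f\|_\infty\le\sum_{\xi\in S_t}|f(\xi)|+e^{-t}\|f\|_K .$$

So preimages of these points form a $3e^{-t}$-net of $B_1$, and

$$H(t-\log3)\le F(t)+N\log(3\sqrt N).\tag{7}$$

Suppose $H$ grows at most polynomially. Then (6) with $r=1$ gives $\log N=O(\log t)$, and (6) with $r=t$ gives $N\le H(3t)/t$ for large $t$. This proves (a).

If $H$ varies regularly, these estimates give $N\log N=o(H(t))$. Then (6) with $r=0$ and (7) yield $F\sim H$. By convexity,

$$\frac{F(t)-F((1-\zeta)t)}{\zeta t}\le d(t)\le\frac{F((1+\zeta)t)-F(t)}{\zeta t}.$$

Letting $t\to\infty$ and then $\zeta\to0$ shows that $d(t)\sim sH(t)/t$.

Conversely, if $d$ varies regularly with index $s-1$, Karamata's theorem gives $F(t)=F(0)+\int_0^td\sim td(t)/s$. Again (6) and (7) give $H\sim F$. ∎

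For Gaussian kernels the order of $H$ is due to Kühn [14]. We need the constant.

**Lemma 4.** *Let $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$ on a compact set $X\subset\mathbb R^n$ with nonempty interior. Then $d(t)\sim(2t/\log t)^n/n!$.*

*Proof.* We have $K(x,x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$, where

$$e_\alpha(x)=\big((2/\sigma^2)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-|x|^2/\sigma^2}.$$

Consequently $\|\sum c_\alpha e_\alpha\|_K^2\le\sum c_\alpha^2$. Let $W_j=\operatorname{span}\{e_\alpha:|\alpha|\le j\}$, which has dimension $N_j=\binom{j+n}n$. Then

$$\sup_x\operatorname{dist}(K_x,W_j)\le e^{-\frac12j\log j+O(j)},\qquad\|f\|_K\le e^{\frac12j\log j+O(j)}\|f\|_\infty\quad(f\in W_j).$$

The first bound is the tail estimate for the exponential series. For the second, note that $\alpha!\le j^j$. Also, expansion in Chebyshev polynomials shows that the coefficients of a polynomial of degree $j$ are at most $e^{O(j)}$ times its maximum on a fixed cube in $X$.

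Suppose $d(t)>N_j$. Then some combination $f$ of $N_j+1$ of the $\varphi_\xi$, with largest coefficient of modulus one, is orthogonal to $W_j$. Hence

$$1\le\|f\|_\infty\le(N_j+1)e^{t-\frac12j\log j+O(j)}.$$

For fixed $0<\zeta<1$, this fails when $j=\lceil(2+\zeta)t/\log t\rceil$ and $t$ is large.

Suppose $d(t)<N_j$. Then some nonzero $f\in W_j$ is orthogonal to $V_t$, so $\|f\|_\infty\le e^{-t}\|f\|_K$ and $t\le\frac12j\log j+O(j)$. This fails when $j=\lfloor(2-\zeta)t/\log t\rfloor$ and $t$ is large. Since $N_j\sim j^n/n!$, the lemma follows. ∎

The *leverages* of a list $x_1,\dots,x_j$ with Gram matrix $G$ are

$$h_i=[G(G+aI)^{-1}]_{ii}=\langle K_{x_i},A_j^{-1}K_{x_i}\rangle_K\in[0,1).$$

Repetitions in the list are allowed. Define

$$N_a(r)=1+d\big(\tfrac12\log(r/a)\big),\qquad\psi_0(h)=h,\qquad\psi_1(h)=\min\Big\{\frac h{1-h},4\Big\}.$$

The first estimate below is the low-rank argument of [13, Theorem 1].

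**Lemma 5.** *For every list of at most $r$ points and every $0<\eta<1$,*

$$\sum_i\psi_0(h_i)\le N_a(r),\qquad\sum_i\psi_1(h_i)\le\frac{N_a(r)}{1-\eta}+4N_a\big(N_a(r)/\eta\big).$$

*Proof.* Take $t=\frac12\log(r/a)$. Projecting the $K_{x_i}$ onto $V_t$ and $V_t^\perp$ splits $G$ into two positive semidefinite matrices. One has rank at most $d(t)$, and the other has trace at most $re^{-2t}=a$. By Weyl's inequality, the eigenvalues of $G$ after the first $d(t)$ sum to at most $a$. This gives the first bound.

The set $\mathcal I=\{i:h_i>\eta\}$ has at most $N_a(r)/\eta$ elements. Deleting the other points can only increase the leverages indexed by $\mathcal I$. Hence $\sum_{i\in\mathcal I}h_i\le N_a(N_a(r)/\eta)$. It remains to use $\psi_1(h)\le5h$ on $\mathcal I$ and $\psi_1(h)\le h/(1-\eta)$ off $\mathcal I$. ∎

## 4. Upper bounds for the generalization error

In this section $c$ denotes absolute constants and $C_\eta$ denotes constants depending only on $\eta$. We take $m\ge1/\eta$ and $\ell\ge1$, keep the notation of Definition 3, and write

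$$u=\frac L{1+L},\qquad\|v\|_a^2=\langle v,A_mv\rangle_K=|\mathbf v|^2+a\|v\|_K^2 .$$

Two concentration inequalities are needed. Let $\omega\in\mathbb R^m$ have independent coordinates, each confined to an interval of length $2$, and let $\mathcal C$ be closed and convex. Talagrand's inequality [21] states that

$$\operatorname{Prob}\{\omega\in\mathcal C\}\,\operatorname{Prob}\{\operatorname{dist}(\omega,\mathcal C)\ge r\}\le e^{-r^2/16}.\tag{8}$$

Next, let $P_k$ be the empirical measure of $k$ independent draws from $P$. Consider a separable class of functions $\phi$ with $0\le\phi\le4$ and $P\phi\le\sigma$. Bousquet's inequality [5] implies that, with confidence $1-e^{-\ell}$,

$$\sup_\phi(P-P_k)\phi\le2\,\mathbf E\sup_\phi(P-P_k)\phi+c\big(\sqrt{\sigma\ell/k}+\ell/k\big).\tag{9}$$

We first bound the leverage of a new point. The combination of a forward and a backward martingale is taken from Aden-Ali *et al.* [1].

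**Lemma 6.** *Let $\psi\in\{\psi_0,\psi_1\}$, and suppose $\sum_i\psi(h_i)\le\Gamma$ for all lists of at most $m$ points. With confidence $1-2e^{-\ell}$,*

$$m\int\psi(u)\,d\rho_X\le(1+c\eta)\Gamma+C_\eta\ell .$$

*Proof.* Put $u_j=L_j/(1+L_j)$, and let $Y_j=\psi(u_{j-1}(x_j))/4\in[0,1]$ for $m-2k<j\le m-k$. By monotonicity,

$$\mathbf E(Y_j\mid x_1,\dots,x_{j-1})\ge\tfrac14\int\psi(u)\,d\rho_X .$$

By the Sherman–Morrison formula, $u_{j-1}(x_j)$ is the leverage of $x_j$ in the list $x_1,\dots,x_j$. Let $\mathcal G_j$ be generated by the unordered list $x_1,\dots,x_j$ together with $x_{j+1},\dots,x_m$. These $\sigma$-fields increase as $j$ decreases, and $Y_j$ is $\mathcal G_{j-1}$-measurable. Exchangeability gives $\mathbf E(Y_j\mid\mathcal G_j)\le\Gamma/(4j)$.

A variable $Y\in[0,1]$ with mean $p$ satisfies $\mathbf Ee^{\pm\eta Y}\le\exp\{\pm\eta(1\pm\eta)p\}$. Iterate this with the minus sign in increasing order of $j$, and with the plus sign in decreasing order. By Markov's inequality, with confidence $1-2e^{-\ell}$,

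$$(1-\eta)\frac k4\int\psi(u)\,d\rho_X\le\sum_jY_j+\frac\ell\eta\le\frac{(1+\eta)k\Gamma}{4(m-2k)}+\frac{2\ell}\eta .$$

The claim follows because $\eta m\le k\le2\eta m$. ∎

The next lemma passes from the empirical norm to a truncated population norm. It uses localization in the manner of [4].

**Lemma 7.** *Let $w:X\to[0,1]$ be determined by $x_1,\dots,x_{m-k}$, and let $0<\zeta\le1$. With confidence $1-e^{-\ell}$, every $v\in\mathcal H_K$ satisfies*

$$\int\min\{4,w^2v^2\}\,d\rho_X\le c\zeta\int w^2L\,d\rho_X+\frac c{\zeta k}\big(\ell+\|v\|_a^2\big).$$

*Proof.* Condition on the first $m-k$ inputs. Let $P=\rho_X$, and let $P_k$ be the empirical measure of the remaining inputs. Put

$$\phi_v=\min\{4,w^2v^2\},\qquad B=P(w^2L),\qquad r^2=\zeta^2kB+\ell,\qquad\sigma_0=\frac{r^2}{\zeta k}.$$

On the ellipsoid $\langle v,A_{m-k}v\rangle_K\le r^2$, the Cauchy–Schwarz inequality bounds the expected Rademacher average of the functions $wv$ by $r\sqrt{B/k}\le\sigma_0$. The map $t\mapsto\min\{4,t^2\}$ is $4$-Lipschitz. Symmetrization and contraction therefore give $\mathbf E\sup(P-P_k)\phi_v\le c\sigma_0$ on this ellipsoid.

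Apply (9) to those $v$ in the ellipsoid with $P\phi_v\le c_1\sigma_0$. With confidence $1-e^{-\ell}$, all of them satisfy

$$(P-P_k)\phi_v\le c(1+\sqrt{c_1})\sigma_0<(c_1-1)\sigma_0,$$

provided $c_1$ is a sufficiently large absolute constant.

On this event, $\|v\|_a\le r$ implies $P\phi_v\le c_1\sigma_0$. Otherwise, by continuity, $P\phi_{\theta v}=c_1\sigma_0$ for some $0<\theta<1$. But $\theta v$ lies in the ellipsoid and $P_k\phi_{\theta v}\le r^2/k\le\sigma_0$, a contradiction.

Finally, $\phi_{\theta v}\le\theta^2\phi_v$ for $\theta\ge1$. Hence $P\phi_v\le c_1\sigma_0(1+\|v\|_a^2/r^2)$ for all $v$, which is the claim. ∎

From now on $G$ is the Gram matrix of $x_1,\dots,x_m$. For $b>0$ and $e\in\mathbb R^m$, the functional $J_{b,e}(f)=|\mathbf f-e|^2+b\|f\|_K^2$ has the minimizer

$$T_be=\sum_i[(G+bI)^{-1}e]_iK_{x_i}.$$

Put $Q_b=G(G+bI)^{-1}$, $T_\infty=0$ and $Q_\infty=0$. Expanding $J_{b,e}$ about its minimizer gives

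$$\|f-T_be\|_a^2\le J_{b,e}(f)-J_{b,e}(T_be)\qquad(b\ge a).\tag{10}$$

In particular, $\|g-T_b\mathbf g\|_a^2\le b\|g\|_K^2$. For $a\le b\le b'\le\infty$ we also have

$$\|T_be-T_{b'}e\|_a^2\le\langle e,(Q_b-Q_{b'})e\rangle,\qquad\|T_be\|_a\le|e|.\tag{11}$$

Indeed, let $\sigma$ be an eigenvalue of $G$ and let $\alpha=(\sigma+b)^{-1}-(\sigma+b')^{-1}$. The first inequality reduces to $\sigma(\sigma+a)\alpha^2\le\sigma\alpha$, which holds because $(\sigma+a)\alpha\le1$. The second follows on taking $b'=\infty$.

The following estimate holds for any kernel, and simultaneously for all ridge parameters $b\ge a$.

**Theorem 1.** *Let $M=1$, and let $(\Pi,\psi)$ be $(\pi_1^*,\psi_0)$ or $(\pi_1,\psi_1)$. Let $\Gamma$ be as in Lemma 6, and put*

$$W(g)=m\|g-f_\rho\|_\rho^2+|\mathbf g-\mathbf f_\rho|^2 .$$

*With confidence $1-4e^{-\ell}$, for all $f,g\in\mathcal H_K$ and all $b\in[a,\infty)$,*

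$$m\|\Pi f-f_\rho\|_\rho^2\le(1+c\eta)\Gamma+C_\eta\big\{\ell+W(g)+b\|g\|_K^2+\|f-T_b\mathbf y\|_a^2\big\}.$$

*Proof.* For $\Pi=\pi_1^*$, set $w=1/(1+L)$ and $\chi=-(1-w)f_\rho$. For $\Pi=\pi_1$, set $w=\mathbf 1_{\{L\le4\}}$ and $\chi=2(1-w)$. In both cases $w^2L+\chi^2\le\psi(u)$. In the first case this follows from $(L+L^2)/(1+L)^2=u$.

The map $\pi_1$ is $1$-Lipschitz, takes values in $[-1,1]$ and fixes $f_\rho$. So any decomposition $f=g+v+v'$ gives the pointwise bound

$$|\Pi f-f_\rho|\le|wv+\chi|+\min\{2,w|v'|\}+|g-f_\rho|.\tag{12}$$

Put $U=\int\psi(u)\,d\rho_X$ and condition on the inputs. The noise $\omega=\mathbf y-\mathbf f_\rho$ has independent centred coordinates of variance at most one. By (11),

$$|(T_be)(x)|\le\sqrt{L_m(x)}\,\|T_be\|_a\le\sqrt{L(x)}\,|e| .$$

Thus $(T_b\omega)(x)$ has mean zero and variance at most $L(x)$. It follows that $\mathbf E\|wT_b\omega+\chi\|_\rho^2\le U$ for every $b\ge a$.

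Since $\operatorname{tr}Q_a\le\Gamma$, there are $a=b_0<\dots<b_n=\infty$ with $n\le\Gamma+1$ and $\operatorname{tr}(Q_{b_j}-Q_{b_{j+1}})\le1$. For $0\le j<n$, define the closed convex set

$$\mathcal C_j=\Big\{e:\ \|wT_{b_j}e+\chi\|_\rho^2\le(1+\eta)U,\quad\langle e,(Q_{b_j}-Q_{b_{j+1}})e\rangle\le4/\eta\Big\}.$$

Markov's inequality gives

$$\operatorname{Prob}\{\omega\in\mathcal C_j\}\ge1-\frac1{1+\eta}-\frac\eta4\ge\frac\eta4 .$$

By (8) and a union bound, with confidence $1-e^{-\ell}$,

$$\operatorname{dist}(\omega,\mathcal C_j)^2\le16\big(\ell+\log(4n/\eta)\big)\qquad\text{for all }j.$$

Given $b\in[b_j,b_{j+1})$, let $e$ be the point of $\mathcal C_j$ nearest to $\omega$, and take $v=T_{b_j}e$. Then

$$v'=(f-T_b\mathbf y)+(T_b\mathbf g-g)+T_b(\mathbf f_\rho-\mathbf g+\omega-e)+(T_be-T_{b_j}e).$$

Let $Z$ be the expression in braces in the theorem. By (10) and (11), $\|v'\|_a^2\le C_\eta(Z+\log n)$. Now use (12), Lemma 7 with $\zeta=\eta^2$, and $\int w^2L\,d\rho_X\le U$. This yields

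$$\|\Pi f-f_\rho\|_\rho\le\sqrt{(1+\eta)U}+\Big(c\eta^2U+\frac{C_\eta(Z+\log n)}m\Big)^{1/2}.$$

Square this using $(r+r')^2\le(1+\eta)r^2+2r'^2/\eta$, and bound $U$ by Lemma 6. The remaining multiple of $\log n\le\log(\Gamma+1)$ is at most $\eta\Gamma+C_\eta$. ∎

We now turn to algorithm (1). That different exponents $q$ share the ridge regularization path was observed in [20]. The ridge parameter corresponding to $f_{\mathbf z,q}$ is random, which is why Theorem 1 was made uniform in $b$.

**Theorem 2.** *Let $\bar d\ge1$ be nondecreasing and regularly varying with index $s-1\ge0$, and suppose $d(t)\le\bar d(t)$ for large $t$. Fix $q,\lambda_0,R_0,\varepsilon>0$ and $\gamma\ge0$, and put*

$$\lambda=\lambda_0m^{-1-q\gamma},\qquad D_m=\bar d\big((\gamma+\tfrac12)\log m\big).$$

*Fix $\eta>0$ sufficiently small in terms of $\varepsilon,s,\gamma$, and let $a=m^{-2\gamma-\eta}$. With the convention $0^0=1$, consider either*

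$$\hat f=\pi_M^*(f_{\mathbf z,q}),\quad\Lambda=1,\qquad\text{or}\qquad\hat f=\pi_M(f_{\mathbf z,q}),\quad\Lambda=1+4\Big(\frac{2\gamma}{2\gamma+1}\Big)^{s-1}.$$

*There are constants $C$ and $m_0$, independent of $\rho$ and $\delta$, such that for $m\ge m_0$,*

$$\mathbf E\|\hat f-f_\rho\|_\rho^2\le(\Lambda+\varepsilon)\frac{M^2D_m}m+C\Big(\frac1m+\mathcal A(R_0m^\gamma)\Big).$$

*Moreover, for $0<\delta<1$, with confidence $1-\delta$,*

$$\|\hat f-f_\rho\|_\rho^2\le(\Lambda+\varepsilon)\frac{M^2D_m}m+C\Big(\frac{\log(2/\delta)}m+\frac{\mathcal A(R_0m^\gamma)}\delta\Big).$$

*Proof.* Dividing the responses by $M$ changes only $\lambda_0$ and $R_0$, so assume $M=1$. Write

$$f=f_{\mathbf z,q},\qquad D=D_m,\qquad R=R_0m^\gamma,\qquad\mu=\lambda_0R_0^q,\qquad\theta=\|f\|_K/R .$$

Then $f$ minimizes $m\mathcal E_{\mathbf z}(\cdot)+\mu(\|\cdot\|_K/R)^q$. Let $g$ attain $\mathcal A(R)$, and put $W=W(g)$. We shall show that for $m\ge m_0$ and every $\ell\ge1$, with confidence $1-8e^{-\ell}$,

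$$m\|\hat f-f_\rho\|_\rho^2\le(\Lambda+\varepsilon)D+C(\ell+W).\tag{13}$$

Since $\mathbf EW=2m\mathcal A(R)$, integration in $\ell$ then gives the first assertion. The choice $\ell=\log(16/\delta)$ and Markov's inequality for $W$ give the second.

*Step 1: a bound with an unspecified constant.* Put $v=f-g$ and $a'=m^{-2\gamma-2/q-1}\le a$. Comparison with the zero function gives $\mu\theta^q\le m$, so $a'\|v\|_K^2\le C$. Regular variation gives $N_{a'}(m)\le CD$.

Let $\Omega=\langle\omega,Q_{a'}\omega\rangle$. Its conditional mean is at most $N_{a'}(m)$, and $\sqrt\Omega$ is convex and $1$-Lipschitz in $\omega$. Applying (8) to the set $\{\Omega\le2N_{a'}(m)\}$ shows that $\Omega\le C(D+\ell)$ with confidence $1-e^{-\ell}$.

The Cauchy–Schwarz inequality for $\|\cdot\|_{a'}$ gives $\langle\omega,\mathbf v\rangle\le\sqrt\Omega\,\|v\|_{a'}$. Comparing $f$ with $g$, we obtain

$$|\mathbf v|^2+\mu\theta^q\le\mu+2\langle\mathbf y-\mathbf g,\mathbf v\rangle\le\mu+2(\sqrt W+\sqrt\Omega)\|v\|_{a'} .$$

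Since $\|v\|_{a'}^2\le|\mathbf v|^2+C$, it follows that

$$\|v\|_{a'}^2+\theta^q\le C(D+\ell+W).\tag{14}$$

Let $L'$ and $u'$ be defined with $a'$ in place of $a$, so that $u\le u'\le1$. For both estimators,

$$|\hat f-f_\rho|\le\min\{2,|v|\}+|g-f_\rho|+u'.$$

Apply Lemmas 6 and 7 at the parameter $a'$, with $\psi=\psi_0$, $w=\mathbf 1_{\{L'\le1\}}$ and $\zeta=1$. Both $1-w$ and $w^2L'$ are at most $2u'$. Together with (14), this gives

$$m\|\hat f-f_\rho\|_\rho^2\le C(D+\ell+W)$$

with total confidence $1-4e^{-\ell}$. This proves (13) when $\ell+W\ge D$. In the remaining case, (14) gives $\theta^q\le CD$, which we assume from now on.

*Step 2: comparison with a ridge estimator.* We claim that for large $m$ there is $b\ge a$ with

$$b\|g\|_K^2+\|f-T_b\mathbf y\|_a^2\le CD^{\max\{0,\,1-2/q\}}.\tag{15}$$

Suppose $\theta>1$. The objective is differentiable at $f$, and its gradient vanishes there. This means that $f=T_b\mathbf y$ with $b=\frac q2\mu\theta^{q-2}R^{-2}$. Since $1<\theta^q\le CD=m^{o(1)}$, we have $b\ge a$ for large $m$. Also $b\|g\|_K^2\le\frac q2\mu\theta^{q-2}$, which proves (15).

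Suppose $\theta\le1$. Take $b=2^q\mu R^{-2}$, which exceeds $a$ for large $m$. The minimality of $f$ gives

$$m\mathcal E_{\mathbf z}(f)-m\mathcal E_{\mathbf z}(f')\le bR^2\qquad\text{whenever }\|f'\|_K\le2R .$$

If $\|T_b\mathbf y\|_K>2R$, continuity provides $b'>b$ with $\|T_{b'}\mathbf y\|_K=2R$. The minimality of $T_{b'}\mathbf y$ would then give

$$3b'R^2\le m\mathcal E_{\mathbf z}(f)-m\mathcal E_{\mathbf z}(T_{b'}\mathbf y)\le bR^2,$$

which is impossible. Hence $\|T_b\mathbf y\|_K\le2R$, and (10) yields $\|f-T_b\mathbf y\|_a^2\le2bR^2=2^{q+1}\mu$. Since $b\|g\|_K^2\le2^q\mu$, (15) holds again.

*Step 3: the leading constant.* The exponent in (15) is less than one. On the event of Theorem 1 we therefore have

$$m\|\hat f-f_\rho\|_\rho^2\le(1+c\eta)\Gamma+\eta D+C(\ell+W),$$

where $\Gamma$ is given by Lemma 5 with $r=m$. For large $m$ we have $N_a(m)/\eta\le m^\eta$, and

$$N_a(m)\le1+\bar d\big((\gamma+\tfrac12+\tfrac\eta2)\log m\big),\qquad N_a(m^\eta)\le1+\bar d\big((\gamma+\eta)\log m\big).$$

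After division by $D$, these two values of $\bar d$ tend respectively to

$$\Big(1+\frac\eta{2\gamma+1}\Big)^{s-1}\qquad\text{and}\qquad\Big(\frac{2\gamma+2\eta}{2\gamma+1}\Big)^{s-1}.$$

Thus (13) holds if $\eta$ is small enough. None of the requirements on $m$ involves $\ell$ or $\rho$. ∎

Under the hypotheses of [24] alone, we obtain the following rate for the original algorithm.

**Corollary 1.** *Assume (4). Let $q>0$, $p\ge0$, $\gamma\ge(1+p)\gamma_\beta$ and $\lambda=m^{-1-q\gamma}$. There is $C$ such that for all $m\ge2$ and $\rho\in\mathcal P_\beta$,*

$$\mathbf E\|\pi_M(f_{\mathbf z,q})-f_\rho\|_\rho^2\le C\,\frac{(\log m)^{s-1}}m .$$

*For every $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi_M(f_{\mathbf z,q})-f_\rho\|_\rho^2\le\frac Cm\Big((\log m)^{s-1}+\log\frac2\delta+\frac1{m^p\delta}\Big).$$

*Proof.* By Lemma 3(a), Theorem 2 applies with $\bar d(t)$ a multiple of $t^{s-1}$ for large $t$. Take $R_0=\sqrt{c_\beta}$ and use Lemma 1. For $m<m_0$, use the trivial bound $4M^2$. ∎

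In particular, $m^{-\beta}$ is not the optimal rate on $\mathcal P_\beta$ when $\beta<1$. The lower bound of that order in [24] is stated for classes with polynomially decaying entropy numbers, and it does not carry over to $\mathcal P_\beta$ under (4).

## 5. Lower bounds for the learning rate

In this section $H$ varies regularly with index $s>1$. We put

$$r_m(\beta)=\frac{M^2}m\,d\Big(\frac{\log m}{2\beta}\Big).$$

By Lemma 3(b), $r_m(\beta)$ is asymptotically equal to (2). In the lower bound proofs we rescale to $M=1$.

We use the van Trees inequality [10]. In a regular one-parameter model, suppose the prior density is absolutely continuous and vanishes at the endpoints of its interval. Then the Bayes quadratic risk is at least $1/(I+I_0)$, where $I$ is the averaged Fisher information of the data and $I_0$ is the Fisher information of the prior.

**Theorem 3.** *There is a probability measure $\nu$ on $X$, depending only on $K$, such that for all $0<\beta\le1$ and $c_\beta>0$,*

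$$\inf_{\hat f}\ \sup_{\rho\in\mathcal P_\beta,\ \rho_X=\nu}\mathbf E\|\hat f-f_\rho\|_\rho^2\ge(1-o(1))\,r_m(\beta),$$

*where the infimum is over all estimators.*

*Proof.* Let $\nu$ be the mixture of the uniform measures on $S_t$, over all large integers $t$, with weights proportional to $t^{-2}$. Fix $0<\zeta<1$, and put

$$t=\Big\lfloor\frac{(1-\zeta)\log m}{2\beta}\Big\rfloor,\qquad N=d(t)=m^{o(1)},\qquad h^2=m^{-1+\zeta/2}.$$

Every $f\in V_t$ equals $\sum_\xi f(\xi)\varphi_\xi$, and $\sum_\xi|f(\xi)|\le CNt\|f\|_{L^2(\nu)}$. Lemma 2 therefore gives, uniformly on $V_t$,

$$\|f\|_\infty\le m^{o(1)}\|f\|_{L^2(\nu)},\qquad\|f\|_K\le e^tm^{o(1)}\|f\|_{L^2(\nu)}.$$

Let $\phi_1,\dots,\phi_N$ be an $L^2(\nu)$-orthonormal basis of $V_t$. For $\theta\in[-h,h]^N$, put $f_\theta=\sum_j\theta_j\phi_j$. Then $\sup_\theta\|f_\theta\|_\infty\to0$. Let $\rho_\theta$ have marginal $\nu$ and responses $y=\pm1$ with conditional probabilities $(1\pm f_\theta(x))/2$. Using $0$ and $f_\theta$ as competitors in (3), we find

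$$\mathcal D_2(\tau)\le\|f_\theta\|_{L^2(\nu)}^{2(1-\beta)}\big(\tau\|f_\theta\|_K^2\big)^\beta\le m^{o(1)}h^2e^{2\beta t}\tau^\beta\le m^{-\zeta/2+o(1)}\tau^\beta .$$

So every $\rho_\theta$ lies in $\mathcal P_\beta$ for large $m$.

Give the $\theta_j$ independent priors with density $h^{-1}\cos^2(\pi\theta_j/(2h))$. The Fisher information of this density is $\pi^2/h^2=o(m)$. Uniformly in $\theta$, the information of the sample about $\theta_j$ is

$$m\int\frac{\phi_j^2}{1-f_\theta^2}\,d\nu=(1+o(1))m .$$

We may assume $|\hat f|\le1$. Apply the van Trees inequality to $\hat\theta_j=\int\hat f\phi_j\,d\nu$, conditionally on the other coordinates of $\theta$. It gives $\mathbf E(\hat\theta_j-\theta_j)^2\ge(1-o(1))/m$, uniformly in $j$ and $\hat f$. By Bessel's inequality, the Bayes risk of $\hat f$ is at least

$$(1-o(1))\frac Nm\sim(1-\zeta)^{s-1}r_m(\beta).$$

Let $\zeta\to0$. ∎

The upper and lower bounds now meet.

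**Corollary 2.** *Let $H$ vary regularly with index $s>1$, and let $q>0$.*

(a) *For all $0<\beta\le1$ and $c_\beta>0$,*

$$\inf_{\hat f}\sup_{\rho\in\mathcal P_\beta}\mathbf E\|\hat f-f_\rho\|_\rho^2\sim r_m(\beta)\sim\frac{2\beta sM^2\log\mathcal N(m^{-1/(2\beta)})}{m\log m}.$$

*The estimator $\pi_M^*(f_{\mathbf z,q})$, with its parameters chosen on held-out data, attains this value for all $\beta$ and $c_\beta$ simultaneously.*

(b) *With $\lambda=m^{-(2\beta+q(1-\beta))/(2\beta)}$,*

$$\sup_{\rho\in\mathcal P_\beta}\mathbf E\|\pi_M(f_{\mathbf z,q})-f_\rho\|_\rho^2\le\big(1+4(1-\beta)^{s-1}+o(1)\big)\,r_m(\beta).$$

*Proof.* Use Theorem 2 with $\bar d=\max\{d,1\}$ and $R_0=\sqrt{c_\beta}$, together with Lemma 1. Note that $D_m\to\infty$ and $\gamma_\beta+\frac12=1/(2\beta)$. The choice $\gamma=\gamma_\beta$ proves (b), since that estimator does not depend on $\varepsilon$ or $\eta$.

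For (a), enumerate the rational pairs $(\gamma,\eta)$ with $\gamma>0$ and $0<\eta\le1/8$. Hold out $m'=\lceil m/\log\log m\rceil$ observations. On the other $m-m'\sim m$ observations, compute the corrected estimators of Theorem 2, with $\lambda_0=1$, for the first $J=\lceil\log m\rceil$ pairs. Select one with the least error on the held-out data.

By [12, Theorem 7.1], for every $\varepsilon>0$ the expected error of the selected estimator is at most $1+\varepsilon$ times that of any candidate, plus $C_\varepsilon M^2(1+\log J)/m'$. The last term is $O((\log\log m)^2/m)=o(r_m(\beta))$.

Any fixed pair is a candidate for large $m$. For $\gamma>\gamma_\beta$ and sufficiently small $\eta$, its expected error is at most

$$(1+\varepsilon+o(1))\big(\beta(2\gamma+1)\big)^{s-1}r_m(\beta),$$

uniformly on $\mathcal P_\beta$. Let $\gamma\downarrow\gamma_\beta$ and $\varepsilon\to0$, and apply Theorem 3. ∎

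The Gaussian formula of Section 1 follows from Lemmas 3(b) and 4. By (b), the original algorithm is exactly minimax when $\beta=1$. Our last theorem shows that the excess term $(1-\beta)^{s-1}$ in (b) has the right order.

**Theorem 4.** *For every $s>1$ there is a kernel with $H(t)\sim t^s/s$ that has the following property. For all $0<\beta<1$, $c_\beta>0$ and $q>0$, and every deterministic sequence $\lambda_m>0$,*

$$\liminf_{m\to\infty}\frac1{r_m(\beta)}\sup_{\rho\in\mathcal P_\beta}\mathbf E\|\pi_M(f_{\mathbf z,q})-f_\rho\|_\rho^2\ge1+\tfrac14(1-\beta)^{s-1}.$$

*Proof.* Let $X=\{0\}\cup\{1/j:j\ge1\}$ and $t_j=j^{1/(s-1)}$. Put $K(1/j,1/j)=e^{-2t_j}$, and $K=0$ elsewhere. This kernel is continuous. Its functions vanish at $0$ and satisfy $\|f\|_K^2=\sum_je^{2t_j}f(1/j)^2$. We have $d(t)=\lfloor t^{s-1}\rfloor$ for $t\ge0$, so $H(t)\sim t^s/s$ by Lemma 3.

Write $f=f_{\mathbf z,q}$ and $\lambda_m=m^{-1-q\gamma(m)}$, and let $n_j$ be the number of inputs equal to $1/j$. By passing to subsequences, it suffices to treat two cases.

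*Case 1: $\gamma(m)\le\gamma'-\zeta$ for some $0<\gamma'<\gamma_\beta$ and $\zeta>0$.* Take $j=d(\gamma'\log m)$, so that $e^{t_j}=m^{\gamma'+o(1)}$. Let $\rho$ put mass $p=m^{-1+\alpha}$ at $(1/j,1)$ and the remaining mass at $(0,0)$. Then

$$\mathcal D_2(\tau)\le\min\{p,\tau e^{2t_j}\}\le p^{1-\beta}e^{2\beta t_j}\tau^\beta .$$

Since $2\beta\gamma'<1-\beta$, we can fix $0<\alpha<\min\{1,q\zeta\}$ so small that $\rho\in\mathcal P_\beta$ for large $m$.

Comparison with the zero function gives $m\lambda_m(e^{t_j}|f(1/j)|)^q\le n_j$. Hence $\mathbf E|f(1/j)|^q\le m^{\alpha-q\zeta+o(1)}\to0$. The expected error is therefore at least $(1-o(1))p$, and $p/r_m(\beta)\to\infty$.

*Case 2: $\liminf\gamma(m)\ge\gamma_\beta$.* Fix $0<\zeta<\gamma_\beta$, and put

$$N_1=d\big((\gamma_\beta-\zeta)\log m\big),\qquad N_2=d\big((\gamma_\beta+\tfrac12-\zeta)\log m\big).$$

Give the point $1/j$ the mass $p_j=4/m$ for $j\le N_1$, and the mass $p_j=1/(2N_2)$ for $N_1<j\le N_2$. Put the remaining mass at $0$. Let $y$ be a symmetric sign independent of $x$. Then $f_\rho=0$, so $\rho\in\mathcal P_\beta$.

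Let $\bar f(1/j)$ be the mean response at $1/j$ when $n_j>0$, and let $\bar f=0$ elsewhere. Then $\mathbf E\bar f(1/j)^2=\mathbf E(n_j^{-1};n_j>0)$. For $N_1<j\le N_2$, this is asymptotic to $1/(mp_j)$. For $j\le N_1$, the Poisson limit gives

$$mp_j\,\mathbf E\bar f(1/j)^2\to4e^{-4}\sum_{i\ge1}\frac{4^i}{i\cdot i!}>\frac54 ,$$

where the first seven terms already suffice. Consequently,

$$m\,\mathbf E\|\bar f\|_\rho^2\ge(1-o(1))\big(N_2+\tfrac14N_1\big).\tag{16}$$

The binomial counts satisfy $\mathbf E(n_j^{-1};n_j>0)\le2/(mp_j)$ and $\mathbf E(n_j^{-2};n_j>0)\le6/(mp_j)^2$. The mean of $n$ independent signs has fourth moment at most $3/n^2$. Hence

$$\mathbf E\|\bar f\|_K^2\le m^{2\gamma_\beta-2\zeta+o(1)},\qquad\mathbf E\big(m\|\bar f\|_\rho^2\big)^2\le18N_2^2 .\tag{17}$$

By Markov's and Chebyshev's inequalities, with probability tending to one we have both $m\lambda_m\|\bar f\|_K^q\le1$ and $n_j\ge mp_j/4$ for every $j$ with $n_j>0$. On this event the minimality of $f$ gives

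$$\sum_jn_j\big(f(1/j)-\bar f(1/j)\big)^2=m\mathcal E_{\mathbf z}(f)-m\mathcal E_{\mathbf z}(\bar f)\le1 .$$

Both functions vanish at unobserved points, and $|\bar f|\le1$. Thus $m\|\pi_1(f)-\bar f\|_\rho^2\le4$ on this event. By (17) and the Cauchy–Schwarz inequality, its complement contributes $o(N_2)$ to the left side of (16). It follows that

$$m\,\mathbf E\|\pi_1(f)\|_\rho^2\ge(1-o(1))\big(N_2+\tfrac14N_1\big).$$

Divide by $d(\log m/(2\beta))$, let $m\to\infty$ and then $\zeta\to0$, and use $2\beta\gamma_\beta=1-\beta$. ∎

## 6. Conclusions

Under logarithmic complexity, the regularized algorithm learns at the rate $(\log m)^{s-1}/m$ for every $q>0$ and every marginal distribution. When the entropy varies regularly with index $s>1$, the minimax error is given exactly by (2). The approximation exponent affects only the constant, through the factor $\beta^{1-s}$. The corrected algorithm attains this constant for every $q$, so neither an unknown marginal nor an unknown $\beta$ costs anything to first order.

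Two points are not settled here. For the uncorrected algorithm, the worst-case coefficient of $(1-\beta)^{s-1}$ is only located between $1/4$ and $4$. Also, the approximation error enters the confidence bound with the factor $1/\delta$, so Corollary 1 reaches confidence $1-m^{-p}$ at the stated order by letting $\lambda$ depend on $p$.
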